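# Sharp Thresholds for Matrix-Free Compressed Sensing Reconstruction and a Generalized Krylov Subspace Method That Attains Them

Claude

*Autonomous unpublished manuscript*

**Abstract**—Generalized Krylov subspace methods with gradient-driven denoisers reconstruct magnetic resonance images from few products with the forward operator and its adjoint. Their convergence theory concerns critical points, which need not be close to the true image. We determine when the image itself can be recovered with a number of products that does not grow with its dimension $N$. Consider operators of bounded norm, and let $\kappa$ be their restricted condition number on differences between an image of the prior and an average of $n$ such images. For arbitrary priors the threshold is $\kappa=n+1$. Below it, a generalized Krylov method built in k-space converges linearly from every initial image, up to the noise and the denoiser's energy at the true image. This holds for a class of denoisers that includes all projections and minimum mean squared error denoisers. Above it, there are priors for which every randomized algorithm that accesses the operator only through products needs $\Omega(N)$ of them, even with exact data. For sparse vectors and low-rank matrices the threshold for deterministic algorithms is $(\sqrt{n+1}+\sqrt n)^2$. Hence the restricted isometry constants $1/3$ and $1/\sqrt2$, known from projected gradient descent and $\ell_1$ minimization, are barriers for all fast matrix-free algorithms and all fast deterministic matrix-free algorithms, respectively.

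## I. Introduction

Compressed sensing (CS) shortens a magnetic resonance imaging (MRI) scan by measuring only part of k-space [1]. The data are

$$y=Ax^*+w, \tag{1}$$

where $x^*\in\mathbb C^N$ is the image, $w$ is noise, and $A$ combines the coil sensitivities, a Fourier transform, and the sampling pattern. The matrix $A$ is too large to store. Reconstruction methods therefore use it through products with $A$ and $A^H$, and these products often dominate the running time.

The missing measurements are compensated by a prior, which we describe by a closed set $\mathcal M\subset\mathbb C^N$ of plausible images. Classical examples are sparse vectors and low-rank matrices. Plug-and-Play methods [2] represent the prior by a denoiser. A gradient-driven denoiser [3], [4] has the form $D(x)=x-\nabla f(x)$ for a learned energy $f$, and leads to the nonconvex problem

$$\min_x\ \tfrac12\|Ax-y\|^2+\lambda f(x). \tag{2}$$

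Hong, Villa, and Fessler [5] proposed a generalized Krylov subspace method (GKSM) for (2) that uses one product with $A$ and one with $A^H$ per iteration. They proved descent and, after a switch to the full space, that cluster points are critical. In one experiment GKSM overtook its full-space counterpart. They suggested that the subspace may steer the iterates along a better path, and left this question open.

Behind this observation is a basic question: when can a small number of products locate the true image? For a general prior, projected gradient descent succeeds if the restricted isometry constant of $A$ is below $1/3$ [6]; see also [7]. For $s$-sparse images, $\ell_1$ minimization succeeds if the constant of order $2s$ is below $1/\sqrt2$ [8], and it can fail above that value [8], [9]. Yet the image is stably identifiable for every constant below $1$. These results leave room for a method with a better subspace, more memory, or a stronger denoiser to remain fast far beyond both constants. Traonmilin et al. [10] asked for optimal recovery algorithms and studied the question within a class of projected gradient methods.

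We answer it for algorithms that access $A$ only through products, in terms of the order-$n$ restricted condition number $\kappa$ of Definition 1. Our contributions are as follows.

- We propose a generalized Krylov method whose subspace lies in k-space. For every prior, every denoiser satisfying Assumption 1, and every $\kappa<n+1$, it reduces the error by a factor $\epsilon$, up to an explicit floor, with $O(\|A\|\log(1/\epsilon))$ products (Theorem 1). No near-isometry is required.
- For every $\kappa>n+1$, we construct priors and operators of bounded norm for which every randomized algorithm needs $\Omega(N)$ products, even with exact data and unlimited computation (Theorem 3).
- For sparse vectors and low-rank matrices, we prove that deterministic algorithms need $\Omega(N)$ products in the worst case as soon as $\kappa$ exceeds the limit of convex relaxation. For sparse vectors, randomized algorithms that tolerate exponentially small noise need $\Omega(\log N)$ (Theorem 4).

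**Table I.** Worst-case number of products for fixed $n$, $\kappa$, and a sufficiently large fixed bound on $\|A\|$.

| Prior | Threshold for $\kappa$ | Isometry constant, $n=1$ | Below | Above (exact data) |
|---|---|---|---|---|
| Arbitrary | $n+1$ | $1/3$ | $O(\log(1/\epsilon))$ | $\Omega(N)$, randomized |
| Sparse or low-rank | $(\sqrt{n+1}+\sqrt n)^2$ | $1/\sqrt2$ | $O(\log(1/\epsilon))$ | $\Omega(N)$, deterministic |

Section II fixes the model and reviews related work. Section III presents the method, Section IV its guarantees, and Section V the lower bounds. The proofs are in the appendices.

## II. Preliminaries on Matrix-Free Reconstruction

This section defines the operators and algorithms under study and then discusses earlier results. We write $\langle u,v\rangle=\Re(u^Hv)$ and $(a)_+=\max(a,0)$. Images that are matrices carry the Frobenius norm.

**Definition 1 (Order-$n$ restricted condition number).** For an integer $n\ge1$, let

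$$\mathcal D_n=\Big\{\tfrac1n(x_1+\dots+x_n)-x_0:\ x_0,\dots,x_n\in\mathcal M\Big\}.$$

For $1\le\kappa\le\Lambda$, we write $A\in\mathcal A_n(\mathcal M,\kappa,\Lambda)$ if $\|A\|^2\le\Lambda$ and

$$\|v\|^2\le\|Av\|^2\le\kappa\|v\|^2\quad\text{for all }v\in\mathcal D_n. \tag{3}$$

The lower constant is normalized to one. After rescaling, (3) is a restricted isometry property with constant $\delta=(\kappa-1)/(\kappa+1)$. Every $\mathcal D_n$ contains $\mathcal D_1=\mathcal M-\mathcal M$. If $\mathcal M$ consists of the $s$-sparse vectors, then $\mathcal D_n$ consists of the $(n+1)s$-sparse vectors, and likewise for rank.

**Definition 2 (Matrix-free algorithm).** A matrix-free algorithm receives $y$, $\mathcal M$, the parameters $n,\kappa,\Lambda$, and a bound $R\ge\|x^*\|$. It accesses $A$ only through adaptively chosen products $Au$ and $A^Hz$. All other computation is free and exact.

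This class contains GKSM, Plug-and-Play iterations, and unrolled networks that use $A$ as a black box. With $N$ products an algorithm can read $A$ and minimize $\|Ax-y\|$ over $\mathcal M$. By (3), its error is then at most $2\|w\|$.

Krylov methods solve a projected problem and enlarge the subspace by a residual. Generalized versions for regularized problems appear in [11], [12], and a convergent limited-memory variant in [13]. Their theory concerns the minimization of a cost function.

Recovery guarantees for general priors and deterministic operators typically require near-isometry on $\mathcal D_1$ [6], [7], [10], [14], [15]. The constant in [10], [15] bounds $\|(I-A^HA)v\|/\|v\|$, which is a stronger requirement than the usual one. For sparsity, a large condition number can be compensated by a higher order of the restricted bounds [16], [17]. Liu and Barber [18] found the optimal trade-off among iterative thresholding methods. Restarted first-order methods converge linearly when convex recovery is robust [19], [20].

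Lower bounds on products are known for linear systems [21], [22] and principal components [23]. In particular, reaching relative residual $\epsilon$ at condition number $\sqrt\Lambda$ takes order $\sqrt\Lambda\log(1/\epsilon)$ products in the worst case [22, Theorem 1.1]. That bound grows with the conditioning. Our bounds grow with the dimension while $\kappa$ and $\Lambda$ stay fixed.

## III. Proposed Method

This section describes the regularizer, the subspace iteration, and the solution of the subspace problem.

Let $f:\mathbb C^N\to[0,\infty)$ be such that $\phi=\frac12\|\cdot\|^2-f$ is convex. The denoiser $D(u)$ is any subgradient of $\phi$ at $u$, so $D(u)=u-\nabla f(u)$ wherever $f$ is differentiable. Define

$$V(x)=\sup_u\{2f(u)-\|u-x\|^2\}=2\phi^*(x)-\|x\|^2,$$

where $\phi^*$ is the convex conjugate. Then $V\ge0$, and $V+\|\cdot-u\|^2$ is closed and convex. The Fenchel–Young inequality gives

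$$\min_x\{V(x)+\|x-u\|^2\}=2f(u),\quad\text{attained at }x=D(u). \tag{4}$$

Thus $V/2$ is the known implicit regularizer of the denoiser [24]–[26]; see [27] for its relation to the proximal hull. The method never evaluates $V$.

The method runs in cycles of $m$ steps. Cycle $k$ starts from an image $x_k$ and builds matrices $Z_j$ with orthonormal columns in k-space. It also stores $W_j=A^HZ_j$. Step $j$ approximately minimizes the strongly convex function

$$F_j(u)=V(u)+(1+\tau)\|u-x_k\|^2+\eta\|W_j^Hu-Z_j^Hy\|^2, \tag{5}$$

where $\tau\in(0,1]$ and $\eta\ge1$. The part of the residual that (5) does not see becomes the next basis vector.

**Algorithm 1: k-Space Generalized Krylov Subspace Method**

*Initialization:* $x_0$, $\tau$, $\eta$, and the cycle length $m$.

*Iteration:* for $k=0,1,\dots$

1. Let $Z_1$ and $W_1$ be empty.
2. For $j=1,\dots,m$:
   - Compute an approximate minimizer $u_j$ of (5).
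   - Set $q_j=(I-Z_jZ_j^H)(Au_j-y)$.
   - If $q_j\ne0$, set $z_j=q_j/\|q_j\|$, $Z_{j+1}=[Z_j\ \ z_j]$, and $W_{j+1}=[W_j\ \ A^Hz_j]$. Otherwise keep both matrices.
3. Set $x_{k+1}=\frac1m\sum_{j=1}^mu_j$.

A cycle uses at most $2m$ products and stores $O(m)$ vectors. If $f=0$ and (5) is solved exactly, the columns of $Z_j$ span Krylov subspaces of $AA^H$. The final average is a form of residual smoothing [28].

### A. Solving the Subspace Problem

Problem (5) requires no product with $A$. Starting from $u=D(x_k)$, we repeat

$$u\leftarrow(1-\gamma)u+\gamma D\big(x_k-\tau(u-x_k)-\eta W_j(W_j^Hu-Z_j^Hy)\big). \tag{6}$$

This is a generalized conditional gradient iteration [29]. Lemma 3 bounds its length independently of $N$. Unlike GKSM, the method calls the denoiser many times per product, and we have not optimized that count.

### B. Discussion

We use $V$ in place of $f$ because (2) can have spurious minimizers even when $\kappa$ is close to one. Let $\mathcal M$ be finite, with diameter $\Delta$ and minimum distance $\varsigma$. Let $f=\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ and $w=0$. Suppose that the projector $\Pi$ onto the range of $A^H$ satisfies $\|\Pi v\|^2\le\omega\|v\|^2$ on $\mathcal D_1$, with $2\omega\Delta<\varsigma$. This describes strong undersampling.

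Put $T=(A^HA+\lambda I)^{-1}A^HA$, so that $0\preceq T\preceq\Pi$. For distinct $d,d'\in\mathcal M$,

$$2\langle T(x^*-d),d'-d\rangle\le2\omega\Delta\|d'-d\|<\|d'-d\|^2.$$

Hence $d$ is the unique point of $\mathcal M$ nearest to $d+T(x^*-d)$, and the latter is a strict local minimizer of (2). Every image of the prior produces one, for every $\lambda>0$.

## IV. Convergence Analysis

This section gives one assumption and four lemmas, followed by the recovery theorems. Write $L=1+\eta\Lambda$ and $F_j^*=\min F_j$. Let $F$ denote (5) with its last term replaced by $\eta\|Au-y\|^2$, and let $F^*=\min F$.

**Assumption 1 (Admissible energy).** The function $\frac12\|\cdot\|^2-f$ is finite and convex, and $f\ge\frac12\operatorname{dist}(\cdot,\mathcal M)^2$.

The choice $f=\frac12\operatorname{dist}(\cdot,\mathcal M)^2$ is admissible, and $D$ may then be any projection onto $\mathcal M$. For a probability measure $\pi$ on $\mathcal M$ and $\sigma>0$, the energy

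$$f(u)=-\sigma^2\log\int e^{-\|u-x\|^2/(2\sigma^2)}\,d\pi(x)$$

is also admissible, because $\phi$ is a log-Laplace transform. Its denoiser is the minimum mean squared error denoiser, which is the target of the training loss in [5]. For every $r>0$ it satisfies

$$f(x^*)\le \tfrac12r^2+\sigma^2\log\big(1/\pi\{x:\|x-x^*\|\le r\}\big).$$

A learned energy with convex $\phi$ that is uniformly close to either example becomes admissible after adding a small constant. This does not change $D$.

**Lemma 1 (Growth).** Let $A\in\mathcal A_n(\mathcal M,\kappa,\Lambda)$ and $x^*\in\mathcal M$. Under Assumption 1, every $x$ with $V(x)<\infty$ satisfies

$$\|x-x^*\|^2\le\frac{\kappa-1}{n}V(x)+\|A(x-x^*)\|^2, \tag{7}$$

$$\|A(x-x^*)\|^2\le\kappa\big(V(x)+\|x-x^*\|^2\big). \tag{8}$$

**Lemma 2 (One cycle).** Let $f$ be as in Section III and $\|A\|^2\le\Lambda$. If $F_j(u_j)\le F_j^*+\nu$ for all $j$, then $Ax_{k+1}-y=\bar p+\bar q$, where

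$$V(x_{k+1})+\eta\|\bar p\|^2\le F^*+\nu,\qquad \eta\|\bar q\|^2\le\frac{2L}{\tau m^2}\,(F^*-F_1^*+m\nu).$$

**Lemma 3 (Inner iteration).** Let $f$ be as in Section III and $\|A\|^2\le\Lambda$. Let $\omega\in(0,1]$ and $\gamma=\omega/(24L^2)$. After $\lceil(2/\gamma)\log(18L/\omega)\rceil$ steps of (6), $F_j(u)\le(1+\omega)F_j^*$.

In the *sparse setting*, $\mathcal M$ is the set of $s$-sparse vectors and $\|\cdot\|_1$ is the $\ell_1$ norm. In the *low-rank setting*, $\mathcal M$ is the set of matrices of rank at most $s$ and $\|\cdot\|_1$ is the nuclear norm. Put $\kappa_n=(\sqrt{n+1}+\sqrt n)^2$.

**Lemma 4 (After [8]).** In either setting, let $\kappa<\kappa_n$, $A\in\mathcal A_n(\mathcal M,\kappa,\Lambda)$, and $x^*\in\mathcal M$. For any $x$, put $e=x-x^*$ and $h=(\|x\|_1-\|x^*\|_1)/\sqrt s$. Then

$$h\ge-\|e\|,\qquad \|e\|\le C\big((h)_++\|Ae\|\big),$$

where $C\ge1$ depends only on $n$ and $\kappa$.

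The proof of Lemma 1 uses Maurey's sampling argument, in the manner of the transfer principle in [30]. It shows that for $\kappa<n+1$ the growth away from $x^*$ exceeds the nonconvexity of $V$. Such growth is known to give linear convergence of proximal point methods [31].

**Theorem 1 (Recovery for every prior).** Let $\kappa<n+1$, $A\in\mathcal A_n(\mathcal M,\kappa,\Lambda)$, and $x^*\in\mathcal M$, and let Assumption 1 hold. Set

$$\theta=\max\Big\{\frac12,\frac{\kappa-1}{n}\Big\},\quad \tau=\frac{1-\theta}{8},\quad \eta=2,\quad m=\Big\lceil\sqrt{2L/\tau^3}\Big\rceil.$$

Run Algorithm 1, computing each $u_j$ by Lemma 3 with $\omega=\tau/m$. Then, for every $x_0$ and $k$,

$$\|x_k-x^*\|\le(1-\tau)^k\|x_0-x^*\|+\frac3\tau\Big(\sqrt{\kappa f(x^*)}+\|w\|\Big).$$

Reducing the first term by a factor $\epsilon\le1/2$ takes $O(\tau^{-5/2}\sqrt\Lambda\log(1/\epsilon))$ products. Each step calls the denoiser $O((\Lambda/\tau)^{5/2}\log(\Lambda/\tau))$ times.

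**Theorem 2 (Sparse and low-rank recovery).** In either setting, let $\kappa<\kappa_n$, $A\in\mathcal A_n(\mathcal M,\kappa,\Lambda)$, $x^*\in\mathcal M$, $\|x^*\|\le R$, and $0<\epsilon\le1/2$. There is a constant $C'$, depending only on $n$ and $\kappa$, with the following property. If $\|w\|\le\epsilon R/C'$, then Algorithm 1 with soft thresholding and the parameters of Appendix F reaches error $\epsilon R$ within $C'\sqrt\Lambda\log(1/\epsilon)$ products.

For a projection denoiser and exact data, Theorem 1 gives linear convergence to $x^*$. Its count has the same order in $\Lambda$ and $\epsilon$ as the optimal count for a linear system [22], although $\mathcal M$ is arbitrary. Guarantees like Theorem 2 follow for other algorithms from [8], [19], [20]. We include it to show that one method reaches both thresholds.

The order $n$ lets additional measurements compensate for poor conditioning. Suppose that $\mathcal M$ lies in $J$ subspaces of dimension $d$. Then $\mathcal D_n$ lies in $J^{n+1}$ subspaces of dimension at most $(n+1)d$. Let $A=GS$, where $S$ is any invertible weighting of the image and $G$ is Gaussian. A union bound [33] shows that $O(n(d+\log J))$ rows give $\kappa\le2\operatorname{cond}(S)^2$ with high probability, after scaling. Theorem 1 therefore applies with $O(\operatorname{cond}(S)^2(d+\log J))$ measurements and a denoiser that does not depend on $S$.

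## V. Lower Bounds

This section shows that neither threshold can be raised. The hard operators have a null or nearly null direction that leads from an average of many candidate images to the true one. An algorithm must find this direction, and the next lemma limits how fast it can do so.

Let $G$ be a real matrix with $M$ rows and independent $\mathcal N(0,1/M)$ entries, and let $Q$ be its law. For a real unit vector $\xi$ and $\rho\in(0,1)$, let $P_\xi$ be the law of

$$B=G\big(I-(1-\rho)\xi\xi^T\big). \tag{9}$$

Consider a deterministic algorithm that makes $k\le M$ real products with $B$ or $B^T$. Count its output as a $(k+1)$th vector submitted to $B$. Let $X_i$ be the span of the vectors submitted to $B$ among the first $i$ queries. Let $o_i$ be the squared norm of the projection of $\xi$ onto $X_i$, so that $o_0=0$.

**Lemma 5 (Hidden direction).** For all $t_0,\dots,t_{k+1}\in[0,1/2]$,

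$$P_\xi(o_{k+1}>t_{k+1})\le\rho^{-k}\sum_{i=1}^{k+1}e^{Mt_{i-1}}\,Q(o_i>t_i).$$

**Theorem 3 (Arbitrary priors).** Let $n\ge1$ and $\kappa>n+1$. There are $\Lambda$ and $c_0>0$, depending only on $n$ and $\kappa$, such that the following holds for infinitely many $N$. There are a compact set $\mathcal M\subset\mathbb R^N$ inside the ball of radius $2$ and a distribution of pairs

$$A\in\mathcal A_n(\mathcal M,\kappa,\Lambda),\qquad x^*\in\mathcal M,$$

for which every randomized matrix-free algorithm that receives $y=Ax^*$ and uses at most $c_0N$ products has an output $\hat x$ satisfying

$$\Pr\big(\|\hat x-x^*\|\le1/2\big)\le e^{-c_0N}.$$

**Theorem 4 (Sparse and low-rank priors).** Let $n\ge1$ and $\kappa>\kappa_n$. Consider vectors of length $N=d$, or $d\times d$ matrices with $N=d^2$. There is $c_0>0$, depending only on $n$ and $\kappa$, such that for every large $d$ the following holds with some $s=\Theta(d)$ and $R=\sqrt s$.

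1. In either setting, for every deterministic matrix-free algorithm with at most $c_0N$ products, there are $A\in\mathcal A_n(\mathcal M,\kappa,\kappa)$ and $x^*\in\mathcal M$ with $\|x^*\|\le R$ on which exact data lead to $\|\hat x-x^*\|>R/2$.
2. In the sparse setting, there is a distribution of such $A$ and $x^*$, with noise $\|w\|\le e^{-\sqrt N}R$, on which every randomized matrix-free algorithm with at most $c_0\log N$ products has $\|\hat x-x^*\|>R/2$ with probability $1-o(1)$.

Lemma 5 follows the strategy of Simchowitz et al. [23], who control the overlap with a planted direction through likelihood ratios. The matrices in Theorem 4 have the shape of the examples on which convex relaxation fails [8], [9]. We show that such a matrix can be made consistent with all the products an algorithm has seen, using the classical count of fractional entries or eigenvalues at an extreme point [32].

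The algorithms in these theorems know $\mathcal M$, so the bounds hold for every denoiser. They also settle a worst-case version of the question raised in [5]. If only a condition on $\mathcal M-\mathcal M$ is known, no choice of subspace raises the threshold of projected gradient descent for general priors. Under higher-order conditions the threshold does rise, and Algorithm 1 attains it.

## VI. Conclusion

The cost of matrix-free recovery jumps from a dimension-free number of products to a number proportional to $N$, although the image remains stably identifiable. The jump occurs at $\kappa=n+1$ for arbitrary priors. For deterministic sparse and low-rank recovery it occurs at $\kappa=(\sqrt{n+1}+\sqrt n)^2$. A generalized Krylov method in k-space is fast everywhere below these values.

The lower bounds are worst-case statements about black-box operators, and they do not restrict methods that use the explicit structure of an MRI operator. Assumption 1 is global and need not hold for a given trained network. We report no numerical experiments. The behavior exactly at the thresholds remains open, as does the threshold at which randomized sparse recovery needs polynomially many products.

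## Appendix A: Proof of Lemma 1

Let $X$ be a random point with finitely many values in $\mathcal M$. Let $\mu$ be its mean and $v=\mathbb E\|X-\mu\|^2$. Take independent copies $X_1,X_2,\dots$, and let $\bar X$ be the average of the first $n$. Both $\bar X-x^*$ and $X_1-X_2$ lie in $\mathcal D_n$. By (3),

$$\begin{aligned}\|\mu-x^*\|^2+\frac vn&=\mathbb E\|\bar X-x^*\|^2\le\mathbb E\|A(\bar X-x^*)\|^2\\&=\|A(\mu-x^*)\|^2+\frac1{2n}\mathbb E\|A(X_1-X_2)\|^2\\&\le\|A(\mu-x^*)\|^2+\frac{\kappa v}{n}.\end{aligned}$$

Jensen's inequality also gives $\|A(\mu-x^*)\|^2\le\kappa(\|\mu-x^*\|^2+v)$. These are (7) and (8) with $(\mu,v)$ in place of $(x,V(x))$.

Let $g$ equal $\frac12\|\cdot\|^2$ on $\mathcal M$ and $+\infty$ elsewhere. Assumption 1 says that $\phi\le g^*$, so $\phi^*\ge g^{**}$. Hence $(x,\frac12V(x)+\frac12\|x\|^2)$ lies in the closed convex hull of the epigraph of $g$. There is thus a sequence of random points as above with $\mu\to x$ and $\limsup v\le V(x)$. Passing to the limit proves the lemma. ∎

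## Appendix B: Proof of Lemma 2

Since $F_1\le\dots\le F_{m+1}\le F$, the minima are ordered in the same way. Let $\hat u_j$ minimize $F_j$. Strong convexity gives

$$F_j(u)\ge F_j^*+\tau\|u-\hat u_j\|^2.$$

Suppose that $q_j\ne0$, and put $\zeta=|z_j^H(A\hat u_{j+1}-y)|$. Then

$$F_{j+1}^*-F_j^*\ge\tau\|\hat u_{j+1}-\hat u_j\|^2+\eta\zeta^2,\qquad \nu\ge\tau\|u_j-\hat u_j\|^2.$$

Moreover,

$$\|q_j\|=z_j^H(Au_j-y)\le\sqrt\Lambda\|u_j-\hat u_j\|+\sqrt\Lambda\|\hat u_j-\hat u_{j+1}\|+\zeta.$$

The Cauchy–Schwarz inequality and $2\eta\Lambda/\tau+1\le2L/\tau$ yield

$$\eta\|q_j\|^2\le\frac{2L}{\tau}(F_{j+1}^*-F_j^*+\nu). \tag{10}$$

This also holds when $q_j=0$.

Set $\bar q=\frac1m\sum_jq_j$ and $\bar p=\frac1m\sum_jZ_jZ_j^H(Au_j-y)$. The vectors $q_j$ are mutually orthogonal, so $\|\bar q\|^2=m^{-2}\sum_j\|q_j\|^2$. Summing (10) proves the second claim. The convexity of $V+(1+\tau)\|\cdot-x_k\|^2$ and of the squared norm gives

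$$V(x_{k+1})+\eta\|\bar p\|^2\le\frac1m\sum_jF_j(u_j)\le F^*+\nu.\qquad∎$$

## Appendix C: Proof of Lemma 3

Write $F_j=\Psi+S$ with $\Psi=V+\|\cdot-x_k\|^2$. The function $S$ is the squared norm of an affine map whose linear part has squared norm at most $L$. Let $\hat u$ minimize $F_j$.

Iteration (6) is $u^+=u+\gamma(d-u)$, where $d=D(v)$ and $v=x_k-\frac12\nabla S(u)$. By (4), $d$ minimizes $\Psi+\langle\nabla S(u),\cdot\rangle$. Comparison with $\hat u$ and the convexity of $S$ give

$$\Psi(d)+\langle\nabla S(u),d-u\rangle\le F_j^*-S(u).$$

Therefore

$$F_j(u^+)\le(1-\gamma)F_j(u)+\gamma F_j^*+\gamma^2L\|d-u\|^2.$$

By (4) and $V\ge0$, we have $\|d-v\|^2\le V(u)+\|u-v\|^2$. Since $\frac12\|\nabla S(u)\|\le\sqrt{LS(u)}$,

$$\|d-u\|\le2\big(\sqrt{\Psi(u)}+\sqrt{LS(u)}\big)\le2\sqrt{2LF_j(u)}.$$

It follows that

$$F_j(u^+)\le\big(1-\gamma(1-\omega/3)\big)F_j(u)+\gamma F_j^*.$$

The initial point $u^0=D(x_k)$ minimizes $\Psi$, so $\|u^0-\hat u\|\le2\sqrt{\Psi(\hat u)}$. Hence $\sqrt{S(u^0)}\le\sqrt{S(\hat u)}+2\sqrt{L\Psi(\hat u)}$, which gives $F_j(u^0)\le6LF_j^*$. After $i$ steps,

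$$F_j(u)\le\big(1+\omega/2+6Le^{-\gamma i/2}\big)F_j^*.$$

The stated number of steps makes the last term at most $\omega/3$. ∎

## Appendix D: Proof of Lemma 4

Assume $e\ne0$. Write $e=\sum_i\sigma_ib_i$ with $\sigma_1\ge\sigma_2\ge\dots\ge0$. Here the $b_i$ are orthonormal 1-sparse vectors, or the rank-one terms of a singular value decomposition. Put $\ell=\sum_{i>s}\sigma_i$. Then

$$\|x\|_1\ge\|x^*\|_1-\sum_{i\le s}\sigma_i+\ell. \tag{11}$$

For vectors this follows from the triangle inequality. For matrices it follows from Mirsky's inequality $\|X-Y\|_1\ge\sum_i|\sigma_i(X)-\sigma_i(Y)|$ [34]. In particular, $h\ge-\|e\|$.

Put $\beta=\ell/(ns)$. Let $a$ be the part of $e$ formed by the first $s$ terms and the $s'\le ns$ further terms with $\sigma_i>\beta$. The remaining coefficients lie in $[0,\beta]$ and sum to at most $(ns-s')\beta$. The polytope defined by these constraints has vertices with entries in $\{0,\beta\}$.

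Hence $e-a=\mathbb Eu$, where $u$ is a random sum of at most $ns-s'$ of the remaining terms $\beta b_i$. Each $u$ is orthogonal to $a$, and their span lies in $\mathcal D_n$. By (11),

$$\|u\|\le\ell/\sqrt{ns}\le\big(\|a\|+(h)_+\big)/\sqrt n.$$

Let $\delta=(\kappa-1)/(\kappa+1)$. Applying (3) on the span of $a$ and $u$ gives

$$\langle Aa,A(a+u)\rangle\ge\frac{\kappa+1}{2}\|a\|\big(\|a\|-\delta\|a+u\|\big).$$

Take expectations and use $\langle Aa,Ae\rangle\le\frac{\kappa+1}2\|a\|\|Ae\|$. We obtain

$$\|Ae\|\ge\big(1-\delta\sqrt{1+1/n}\big)\|a\|-(h)_+.$$

The coefficient of $\|a\|$ is positive exactly when $\kappa<\kappa_n$. Finally, $\|e\|\le2\|a\|+(h)_+$. ∎

## Appendix E: Proof of Theorem 1

Lemma 3 allows $\nu=\tau F^*/m$ in Lemma 2. Since $F_1^*\ge0$, the choice of $m$ gives

$$V(x_{k+1})+2\|\bar p\|^2\le(1+\tau)F^*,\qquad \|\bar q\|\le\tau\sqrt{F^*}.$$

We have $A(x_{k+1}-x^*)=\bar p+\bar q+w$ and $\theta\ge1/2$. Thus (7) and the triangle inequality give

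$$\|x_{k+1}-x^*\|\le\big(\sqrt{\theta(1+\tau)}+\tau\big)\sqrt{F^*}+\|w\|.$$

Let $d=D(x^*)$. By (4), $V(d)+\|d-x^*\|^2=2f(x^*)$. By (8), $\|A(d-x^*)\|^2\le2\kappa f(x^*)$. The bound $F^*\le F(d)$ and the triangle inequality then give

$$\sqrt{F^*}\le\sqrt{1+\tau}\,\|x_k-x^*\|+\sqrt{8\kappa f(x^*)}+\sqrt2\,\|w\|.$$

Since $\sqrt\theta\le1-4\tau$,

$$\big(\sqrt{\theta(1+\tau)}+\tau\big)\sqrt{1+\tau}\le\sqrt\theta+3\tau\le1-\tau.$$

Consequently,

$$\|x_{k+1}-x^*\|\le(1-\tau)\|x_k-x^*\|+3\big(\sqrt{\kappa f(x^*)}+\|w\|\big).$$

Iterating proves the error bound. The counts follow from $m=O(\tau^{-3/2}\sqrt\Lambda)$ and Lemma 3. ∎

## Appendix F: Proof of Theorem 2

Take $C$ from Lemma 4, and set

$$K=15C,\quad \tau=1,\quad \eta=K^3,\quad m=\lceil K^2\sqrt{2\Lambda}\rceil,\quad x_0=0.$$

In cycle $k$, put $r=2^{-k}R$ and $\lambda=Kr/\sqrt s$. Use $V=\lambda\|\cdot\|_1$, whose denoiser is soft thresholding at level $\lambda/2$. Solve (5) to accuracy $\nu=r^2/m$. We show that $\|x_k-x^*\|\le r$ and $\eta\|w\|^2\le r^2$ imply $\|x_{k+1}-x^*\|\le r/2$.

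First, $F^*\le\lambda\|x^*\|_1+3r^2\le KrR+3r^2$. This known bound lets Lemma 3 deliver the required accuracy. The first inequality of Lemma 4 gives

$$F_1^*\ge\lambda\|x^*\|_1+\min_{t\ge0}\{2t^2-Kr(r+t)\}=\lambda\|x^*\|_1-Kr^2-K^2r^2/8.$$

Hence $F^*-F_1^*+m\nu\le K^2r^2/2$, and Lemma 2 yields $\|\bar q\|\le r/K$.

Define $e$ and $h$ as in Lemma 4 with $x=x_{k+1}$. Lemma 2 gives $Krh+\eta\|\bar p\|^2\le4r^2$. Thus $h\le4r/K$. Since $h\ge-\|e\|$, we also have $\|\bar p\|\le(r+\|e\|)/K$. With $\|w\|\le r/K$, Lemma 4 gives

$$\|e\|\le C(7r+\|e\|)/K,$$

so $\|e\|\le r/2$. Induction over $\lceil\log_2(1/\epsilon)\rceil$ cycles completes the proof. ∎

## Appendix G: Proof of Lemma 5

Under $P_\xi$, the vector $B\xi$ has covariance $\rho^2I/M$. It is independent of $B(I-\xi\xi^T)$, whose law is the same as under $Q$. Hence

$$\frac{dP_\xi}{dQ}(B)=\rho^{-M}\exp\Big(-\frac M2(\rho^{-2}-1)\|B\xi\|^2\Big).$$

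Condition under $Q$ on the transcript $\mathcal F_{i-1}$ of the first $i-1$ products. Let $Y$ be the span of the vectors submitted to $B^T$ so far. Each product reveals linear functionals of a Gaussian matrix, chosen from earlier answers. By induction, the block of $B$ from $X_{i-1}^\perp$ to $Y^\perp$ remains Gaussian with independent $\mathcal N(0,1/M)$ entries, and the other blocks are known.

The projection of $B\xi$ onto $Y^\perp$ is therefore Gaussian. It has dimension $M'\ge M-k$ and covariance $(1-o_{i-1})I/M$. A nonzero mean only decreases the Gaussian integral of the exponential above. If $o_{i-1}\le t_{i-1}\le1/2$, then

$$\begin{aligned}\mathbb E_Q\Big[\frac{dP_\xi}{dQ}\,\Big|\,\mathcal F_{i-1}\Big]&\le\rho^{-M}\big(1+(\rho^{-2}-1)(1-o_{i-1})\big)^{-M'/2}\\&\le\rho^{-k}(1-o_{i-1})^{-M/2}\le\rho^{-k}e^{Mt_{i-1}}.\end{aligned}$$

The $i$th query is determined by $\mathcal F_{i-1}$, and hence so is the event $E_i=\{o_{i-1}\le t_{i-1},\ o_i>t_i\}$. Thus

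$$P_\xi(E_i)\le\rho^{-k}e^{Mt_{i-1}}Q(o_i>t_i).$$

If $o_{k+1}>t_{k+1}$, some $E_i$ occurs. ∎

## Appendix H: Proof of Theorem 3

*Construction.* Fix a small $\rho>0$, chosen below. By the Johnson–Lindenstrauss lemma [33], there is $a\in(0,1]$, depending only on $\rho$, with the following property for large $M$. For any $J=\lceil e^{aM}\rceil$ unit vectors, $G$ preserves all their inner products, including their squared norms, to within $\rho$ with probability at least $3/4$.

Put $t=a/4$ and $\mu=\min\{\rho,t/8\}$. Choose an integer $b>8a/\mu^2$. Random sign vectors and Hoeffding's inequality give unit vectors $\xi_1,\dots,\xi_J\in\mathbb R^{bM}$ with $|\langle\xi_i,\xi_l\rangle|\le\mu$ for $i\ne l$. Let $N=(b+1)M$ and

$$\mathcal M=\{\xi_1,\dots,\xi_J\}\times\{u\in\mathbb R^M:\|u\|\le2\rho\}.$$

Draw $j$ uniformly, form $B$ by (9) with $\xi=\xi_j$, and set

$$A_0=[B\ \ I],\qquad x^*=(\xi_j,-B\xi_j).$$

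Then $A_0x^*=0$, so the data do not depend on $j$ or $B$.

Let $E$ be the event that $G$ preserves the inner products as above and that $\|G\|\le2+\sqrt b$. For large $M$, $\Pr(E)\ge1/2$ [33]. On $E$ we have $\|B\xi_j\|\le2\rho$, so $x^*\in\mathcal M$.

*Conditioning.* Every $v\in\mathcal D_n$ has the form $(\sum_i\alpha_i\xi_i,u)$ with $\|u\|\le4\rho$. The vector $\alpha$ has at most $n+1$ nonzero entries, all multiples of $1/n$. It satisfies $\sum_i\alpha_i=0$ and $\sum_i|\alpha_i|\le2$.

If $\alpha=0$, then $\|A_0v\|=\|v\|$. Otherwise $\|\alpha\|^2\ge2/n^2$. On $E$, we have $\|B\xi_i-G\xi_i\|\le2\rho$ for $i\ne j$. Hence, with absolute implied constants,

$$\|v\|^2=\|\alpha\|^2+O(\rho),\qquad \|A_0v\|^2=\|\alpha\|^2-\alpha_j^2+O(\rho).$$

Since $\alpha_j=-\sum_{i\ne j}\alpha_i$, the Cauchy–Schwarz inequality gives $\alpha_j^2\le n(\|\alpha\|^2-\alpha_j^2)$. For an absolute constant $C_1$ and small $\rho$, it follows that

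$$\frac1{n+1}-C_1n^2\rho\le\frac{\|A_0v\|^2}{\|v\|^2}\le1+C_1n^2\rho.$$

Choose $\rho$ so that the quotient of these bounds is at most $\kappa$. Let $A$ be $A_0$ divided by the square root of the lower bound. On $E$, $A\in\mathcal A_n(\mathcal M,\kappa,\Lambda)$ with $\Lambda$ independent of $M$. The required distribution is that of $(A,x^*)$ conditioned on $E$.

*Number of products.* Fix the random choices of the algorithm, and first drop the conditioning on $E$. A complex product with $A$ or $A^H$ can be simulated by two real products with $B$ or $B^T$. Let $k$ bound their number, and take as output the real part of the first block of $\hat x$. If $\|\hat x-x^*\|\le1/2$, then $o_{k+1}\ge3/4>t$.

Let $X$ be any subspace of dimension at most $k+1$. Its unit sphere has a $1/2$-net with at most $5^{k+1}$ points. If the projection of $\xi_i$ onto $X$ has squared norm above $t$, then $\langle\xi_i,v\rangle\ge\sqrt t/2$ for some net point $v$. If $h$ of the vectors $\xi_i$ share the same $v$, the squared norm of their sum gives

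$$h^2t/4\le h+h^2\mu,$$

so $h\le8/t$. Thus at most $8\cdot5^{k+1}/t$ of the vectors have such a projection.

Under $Q$, the subspaces $X_i$ do not depend on $j$. Apply Lemma 5 with all $t_i=t$ and average over $j$. The success probability is at most

$$\rho^{-k}(k+1)\,e^{aM/4}\,\frac{8\cdot5^{k+1}}{tJ}.$$

This is at most $e^{-aM/2}$ when $M$ is large and $k$ is a sufficiently small multiple of $M$. Conditioning on $E$ at most doubles it. ∎

## Appendix I: Proof of Theorem 4

Let $\mathbf 1$ be the all-ones vector or the identity matrix. In the low-rank setting, the candidates below are Hermitian and "entries" means eigenvalues. Put $p=1-\sqrt{n/(n+1)}$. Then $p<1/2$, $(n+1)p<1$, and

$$\frac{p\,(1-(n+1)p)}{1-p}=\frac1{\kappa_n}. \tag{12}$$

Fix a small $\zeta>0$, and let $d\ge1/\zeta$ and $s=\lceil(p+2\zeta)d\rceil$. The constants in $O(\zeta)$ depend only on $n$.

Call $x$ *nearly binary* if its entries lie in $[0,1]$, at most $\zeta d$ of them are fractional, and their sum is within $\zeta d$ of $pd$. Such an $x$ lies in $\mathcal M$ and has norm at most $R=\sqrt s$. Put $e=x-p\mathbf 1$ and $\xi=e/\|e\|$. For small $\zeta$,

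$$\|e\|^2=\big(p(1-p)+O(\zeta)\big)d\in(s/2,s]. \tag{13}$$

All but $\zeta d$ entries of $e$ have magnitude at least $p$. After the $(n+1)s$ largest are removed, the remaining squares therefore sum to at least $(p^2(1-(n+1)p)-O(\zeta))d$. By (12), (13), and the optimality of sparse or low-rank truncation,

$$\|v\|^2-|\xi^Hv|^2\ge\big(1/\kappa_n-O(\zeta)\big)\|v\|^2\quad\text{for all }v\in\mathcal D_n. \tag{14}$$

*Part 1.* Give the algorithm the data $y=\sqrt\kappa\,p\mathbf 1$, and answer each query $u$ by $\sqrt\kappa\,u$. Suppose that it makes $k$ queries, with $2k+3\le\zeta^2N$, and outputs $\hat x$.

Consider all $x$ with entries in $[0,1]$ for which $x-p\mathbf 1$ is orthogonal, in the complex inner product, to every query, to $\hat x$, and to $\mathbf 1$. These are at most $2k+3$ real linear constraints. The set is compact and convex and contains $p\mathbf 1$, so it has an extreme point $x^*$.

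Suppose that $x^*$ has $r$ fractional entries. The perturbations supported on these entries form a real space of dimension $r$ for vectors. For Hermitian matrices, those supported on the corresponding eigenspace form a real space of dimension $r^2$. If this dimension exceeded $2k+3$, a small nonzero perturbation could be both added and subtracted without leaving the set. Hence $r\le\zeta d$, and $x^*$ is nearly binary.

Define $e$ and $\xi$ from $x^*$, and let

$$A=\sqrt\kappa\,(I-\xi\xi^H).$$

For small $\zeta$, (14) gives $A\in\mathcal A_n(\mathcal M,\kappa,\kappa)$. The orthogonality constraints give $Ax^*=y$ and $Au=A^Hu=\sqrt\kappa\,u$ for every query $u$. The algorithm therefore outputs $\hat x$ on this instance. Since $e$ is orthogonal to $\hat x-p\mathbf 1$, its error is at least $\|e\|>R/2$.

*Part 2.* Let $x^*$ have independent Bernoulli$(p)$ entries, and define $e$ and $\xi$ from it. Let $G$ be independent of $x^*$, with $M=bd$ rows for an integer $b>4/\zeta^2$. With probability $1-o(1)$, $x^*$ is nearly binary and the singular values of $G$ lie in $[1-\zeta,1+\zeta]$ [33]. Call this event $E$.

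Form $B$ by (9) with $\rho=e^{-\sqrt d}/\sqrt\kappa$, and set

$$A=\frac{\sqrt\kappa}{1+\zeta}B,\qquad y=A(p\mathbf 1).$$

On $E$, (14) gives $A\in\mathcal A_n(\mathcal M,\kappa,\kappa)$ for small $\zeta$. The noise $w=-Ae$ satisfies $\|w\|\le e^{-\sqrt d}R$ by (13).

Fix the random choices of the algorithm, pass to real products, and count $y$ as the first product. Under $Q$, the subspaces $X_i$ are independent of $x^*$. We always have $\|e\|^2\ge p^2d$. A $1/2$-net and Hoeffding's inequality therefore give

$$\mathbb E_{x^*}Q(o_i>t)\le5^ie^{-tp^2d/2}.$$

Take $t_i=(4b/p^2)^i\,d^{-1/4}$. If $d$ is large and $k$ is a sufficiently small multiple of $\log d$, then $t_{k+1}\le1/4$. Moreover,

$$Mt_{i-1}-t_ip^2d/2=-bdt_{i-1}\le-d^{3/4}.$$

Lemma 5 now bounds the probability that $o_{k+1}>1/4$ by

$$(k+1)\,5^{k+1}\rho^{-k}e^{-d^{3/4}}=o(1).$$

The real part of $\hat x-p\mathbf 1$ lies in $X_{k+1}$. Hence $o_{k+1}\le1/4$ and $E$ together imply $\|\hat x-x^*\|^2\ge\frac34\|e\|^2>R^2/4$. Conditioning on $E$ completes the proof. ∎
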